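# PatchSieve: Certified Recovery from Adversarial Patches in Three Rounds at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial patch corrupts a small image region to mislead a classifier. The main theorem of PatchCleanser shows that the true label can be recovered whenever the classifier is correct under every pair of $n$ covering masks. In the worst case, the known recovery algorithms need either order $n^2$ model evaluations or order $n$ sequential rounds. We prove the same guarantee, under the same hypothesis, with **three rounds and $O(n\log n)$ expected evaluations**. Randomness affects only the cost, so the guarantee holds with probability one. We also determine the optimal deterministic cost. For every fixed number $r$ of rounds it has order $n^{1+1/r}$, and we find the leading constant. With unrestricted rounds it is exactly $\lfloor 3n/2\rfloor-1$. With two rounds it is $(\sqrt{2/e}+o(1))n^{3/2}$, and randomness does not help, so near-linear cost requires the third round. The algorithms work for any classifier and covering mask set, and the lower bounds hold when each mask hides a pixel of its own. All results extend to multiple patches.

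## 1 Introduction

A patch attacker overwrites a bounded region of an image, for example with a printed sticker [1]. Certified defenses guarantee a correct prediction on certain images, whatever the position and content of the patch. PatchCleanser, by Xiang, Mahloujifar, and Mittal [2], gives such a guarantee for an arbitrary classifier. Its hypothesis, *two-mask correctness*, asks that the clean image be classified correctly under every pair of masks.

**Limitation of earlier defenses: quadratic work.** The double-masking algorithm of [2] runs in two parallel batches, which we call *rounds*. An attacker can make it evaluate a constant fraction of all mask pairs.

**Limitation of earlier defenses: sequential work.** The challenger algorithm [2, Appendix B] needs only $2n-1$ evaluations. However, each challenge depends on the previous one, so it can take $n$ rounds. Xiang et al. list more efficient inference as a direction for future work.

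**PatchSieve: little work in few rounds.** Our main algorithm evaluates a random sample of mask pairs and uses it to rehearse a sequential elimination. The rehearsal selects $O(\log n)$ *pivot* masks. The second round tests every mask against these pivots. In expectation only $O(n\log n)$ pairs of surviving masks disagree, and the third round evaluates those pairs.

**Table 1.** Cost of the guarantee of [2, Theorem 1] for one patch. The lower bounds assume Definition 3.

| Defense | Rounds | Evaluations on the worst input | Lower bound |
|---|---|---|---|
| Double-masking [2] | 2 | order $n^2$ | |
| Challenger [2] | up to $n$ | $2n-1$ | |
| Ours, randomized | 3 | $O(n\log n)$ expected | $n-1$ |
| Ours, deterministic | 2 | $(\sqrt{2/e}+o(1))n^{3/2}$ | same constant, even with randomness |
| Ours, deterministic | fixed $r$ | $\Theta(n^{1+1/r})$ | same constant |
| Ours, deterministic | any | $\lfloor 3n/2\rfloor-1$ | equal |

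We make three contributions:

- We obtain the PatchCleanser guarantee at near-linear cost in three rounds, and prove that two rounds cannot achieve this.
- We determine the deterministic trade-off between rounds and evaluations, including the leading constants.
- We prove these results for any fixed number of patches.

## 2 Problem Formulation

This section fixes the classifier, the attacker, and the cost measure. The first two follow [2].

### 2.1 Image Classification Model

A classifier is any map $\mathbb F:[0,1]^{W\times H\times C}\to\mathcal Y$, where $|\mathcal Y|\ge2$. The defense accesses it only by evaluating it on images.

### 2.2 Threat Model

Let $\mathcal R$ be a family of patch regions. The set $\mathcal A_K(\mathbf x)$ contains all images that differ from $\mathbf x$ only within $K$ regions from $\mathcal R$. The defender has $n\ge2K$ masks, each of which sets some pixels to zero. The mask set is *$\mathcal R$-covering*, meaning that every region is entirely hidden by some mask.

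For $S\subseteq[n]$, let $\mathbf x_S$ be $\mathbf x$ with all masks in $S$ applied. A *candidate* is a $K$-subset of $[n]$, and $V$ is the set of candidates. Put

$$N=|V|=\binom nK,\qquad \Omega=\{u\cup v:u,v\in V\},\qquad \kappa=\binom{2K}{K}.$$

For one patch, candidates are single masks, $N=n$, and $\kappa=2$.

### 2.3 Defense Objective

**Definition 1 (certified image [2]).** A pair $(\mathbf x,y)$ is *certified* if $\mathbb F(\mathbf x_S)=y$ for all $S\in\Omega$.

For $K=1$ this is two-mask correctness. For $K>1$ it is the multi-patch condition of [2, Section 5.1].

**Definition 2 (sound defense).** A defense is *sound* if it returns $y$ with probability one for every $\mathbb F$, every certified $(\mathbf x,y)$, and every input $\mathbf z\in\mathcal A_K(\mathbf x)$.

In these terms, Theorem 1 of [2] says that double-masking is sound.

**Rounds and cost.** A round is a batch of evaluations chosen before any of their results is seen. The *cost* of a defense is its expected number of evaluations on the worst classifier and input. Asymptotic statements take $n\to\infty$ with $K$ and the number of rounds fixed. The notation $\tilde O$ hides powers of $\log N$.

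## 3 PatchSieve Design

We first give a stopping rule that ensures soundness (Section 3.1). We then describe the three-round defense (Section 3.2), state our main theorem and analyze that defense (Section 3.3), and construct the deterministic defenses (Section 3.4).

### 3.1 Refuting Candidates

Fix the input $\mathbf z$ and write $T(S)=\mathbb F(\mathbf z_S)$. All our defenses evaluate only sets $S\in\Omega$.

A candidate is *seen* once one of its supersets has been evaluated. It is *refuted* once two of its supersets have received different labels. A seen, unrefuted candidate is *live*, and its label is the common label of its evaluated supersets. If two live candidates have different labels, evaluating their union refutes at least one of them. This is the challenge step of [2].

**Stopping rule.** Stop when every candidate is seen and all live candidates have the same label. Return that label, or any label if no candidate is live.

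**Lemma 1.** *A defense that always ends by the stopping rule is sound.*

*Proof.* Let $(\mathbf x,y)$ be certified and $\mathbf z\in\mathcal A_K(\mathbf x)$. By the covering property, some candidate $v$ hides all the patches. Every $S\in\Omega$ containing $v$ has $\mathbf z_S=\mathbf x_S$, and hence $T(S)=y$. So $v$ is live with label $y$ when the defense stops. ∎

### 3.2 Three-Round Masking for Robust Prediction

Write $\ell(v)=T(v)$ for the label of a candidate. We say that $v$ *passes* $u$ if $T(u\cup v)=\ell(v)$. Let $A[u]$ denote the members of $A$ that pass $u$. Two candidates *conflict* if their labels differ, in which case at most one of them passes the other. Set

$$L=\lceil\log_{4/3}N\rceil,\qquad h=\lceil\sqrt{NL}\,\rceil .$$

**Algorithm 1 (PatchSieve).**

1. **First round.** Draw independent uniform candidates $\sigma_1,\dots,\sigma_{2h}$, $\rho_1,\dots,\rho_N$, and $\chi_1,\dots,\chi_N$. Evaluate every $v\in V$, every $\sigma_i\cup\sigma_j$, and every $\rho_i\cup\chi_j$ with $ij\le N$.
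2. **Rehearsal I.** Set $U=V$ and repeat $L$ times:
   - Scan forward in $\sigma_1,\dots,\sigma_h$ to the next $u\in U$.
   - Continue to the next $w\in U$ with $\ell(w)\ne\ell(u)$.
   - Record $u,w$ as pivots and set $U\leftarrow U[u][w]$.
3. Let $y_0$ be the label of the first of $\sigma_{h+1},\dots,\sigma_{2h}$ that lies in $U$. If there is none, choose $y_0$ arbitrarily.
4. **Rehearsal II.** Set $A=\{v:\ell(v)=y_0\}$ and $B=V\setminus A$, and repeat $L$ times:
   - Scan forward in $(\rho_i)$ to the next $u\in A$, and in $(\chi_j)$ to the next $w\in B$.
   - Record $u,w$ as pivots and set $A\leftarrow A[w]$, $B\leftarrow B[u]$.
5. **Second round.** Evaluate $u\cup v$ for every pivot $u$ and every $v\in V$.
6. **Third round.** Evaluate $u\cup v$ for all conflicting live $u,v$. Return by the stopping rule.

**Algorithm details.** Steps 2–4 make no evaluations. The sets $U,A,B$ are kept implicitly, and a sampled candidate is tested for membership by looking up its results against the relevant pivots. A rehearsal ends early, discarding its unfinished step, if it runs out of samples or needs a result that the first round did not supply.

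Rehearsal I leaves few survivors outside one label. Rehearsal II handles the conflicts between that label and all the others. Its two sides may shrink at very different rates, and the pattern $ij\le N$ accommodates every such imbalance at once.

### 3.3 Robustness and Cost of PatchSieve

Define

$$c_r=\frac{r}{\big(e^{r-1}(r-1)!\big)^{1/r}},\qquad Q_r=c_r\,N\,(N/\kappa)^{1/r}.$$

**Theorem 1.** *For every $\mathcal R$-covering mask set, the following hold.*

*(a) Algorithm 1 is sound, takes three rounds, and has cost $O(N\log N)$, with an absolute implied constant.*

*(b) For every fixed $r\ge2$, there is a sound deterministic $r$-round defense of cost at most $(1+o(1))Q_r$.*

*(c) There is a sound deterministic defense of cost at most $(1+1/\kappa+o(1))N$. For $K=1$ and $n\ge3$, cost $\lfloor3n/2\rfloor-1$ is achievable.*

We prove (a) here, (b) in Section 3.4, and (c) in Appendix A.

*Proof of (a).* After the third round no two live candidates conflict, so Lemma 1 gives soundness. The first round makes at most $N+4h^2+N(1+\ln N)$ evaluations, and the second at most $4LN$. It remains to bound the third.

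We compare each rehearsal with an *ideal run*. In the ideal run, the sequences being scanned are extended by infinitely many fresh samples, and all results are available. If no admissible pair $u,w$ exists, the sets stay unchanged from then on. The actual rehearsal is an initial part of the ideal run.

Each scan is rejection sampling, so its result is uniform on its target set. Conditional on all pivots of the ideal run, the scan lengths are independent geometric variables. A target set of size $t$ gives mean $N/t$.

A geometric variable $G$ with mean $\mu$ satisfies $\mathbb E G^q\le\mathbb E[G(G+1)\cdots(G+q-1)]=q!\,\mu^q$. By Minkowski's inequality, a sum $\Sigma$ of geometric variables therefore satisfies

$$\mathbb E\,\Sigma^q\le q!\,(\mathbb E\,\Sigma)^q. \tag{1}$$

Let $\beta(U)$ be the number of members of $U$ outside a largest label class. It cannot increase when $U$ shrinks.

**Lemma 2.** *After Rehearsal I, $\mathbb E\,\beta(U)^2=O(NL)$.*

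*Proof.* Let $U_0,\dots,U_L$ be the sets of the ideal run, and put $\Psi_k=|U_k|\,\beta(U_k)$. We first show that $\mathbb E[\Psi_{k+1}\mid U_k]\le\frac34\Psi_k$. Assume $\Psi_k>0$. Let $G$ be a largest label class of $U_k$, and let $H=U_k\setminus G$.

*Case I: $|G|<|U_k|/2$.* At least half of the ordered pairs $(u,v)\in U_k^2$ conflict. In at least half of those, $v$ fails to pass $u$. Hence $\mathbb E|U_k[u]|\le\frac34|U_k|$, which suffices.

*Case II: $|G|\ge|U_k|/2$.* With probability at least $1/2$ we have $u\in G$. Given this event, $u$ and $w$ are independent and uniform on $G$ and $H$. Let $\theta$ be the probability that $w$ passes $u$. Then $\mathbb E|H[u]|=\theta|H|$ and $\mathbb E|G[w]|\le(1-\theta)|G|$. Since $\Psi_{k+1}\le(|G[w]|+|H|)\,|H[u]|$, independence bounds its conditional mean by

$$(|U_k|-\theta|G|)\,\theta|H|\le\theta(1-\theta/2)\Psi_k\le\Psi_k/2.$$

Outside this event $\Psi_{k+1}\le\Psi_k$, so the factor $3/4$ follows.

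Consequently $\mathbb E\,\beta(U_L)^2\le\mathbb E\,\Psi_L\le(3/4)^LN^2\le N$.

Now fix $\lambda>0$. If the actual rehearsal ends with $\beta(U)\ge\lambda$, then either $\beta(U_L)\ge\lambda$, or the ideal steps that start with $\beta(U_k)\ge\lambda$ use more than $h$ samples. These steps contain at most $2L$ scans, each of conditional mean at most $N/\lambda$. By (1) with $q=3$,

$$\Pr[\beta(U)\ge\lambda]\le\Pr[\beta(U_L)\ge\lambda]+\min\Big\{1,\;6\Big(\frac{2LN}{\lambda h}\Big)^3\Big\}.$$

Multiplying by $2\lambda$ and integrating gives $\mathbb E\,\beta(U)^2\le N+O((LN/h)^2)=O(NL)$. ∎

**Lemma 3.** *After Rehearsal II, $\mathbb E\,|A||B|=O(NL)$.*

*Proof.* Condition on $y_0$, which is independent of $(\rho_i)$ and $(\chi_j)$. Let $A_k,B_k$ be the sets of the ideal run, and put $Z_k=|A_k||B_k|$. If $\theta$ is the probability that the next $w$ passes the next $u$, independence gives

$$\mathbb E[Z_{k+1}\mid A_k,B_k]\le\theta(1-\theta)Z_k\le Z_k/4. \tag{2}$$

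In particular, $\mathbb EZ_L\le N$.

Fix $\lambda>0$. Let $t$ be the number of indices $0\le k<L$ with $Z_k\ge\lambda$. Let $I$ and $J$ be the positions reached in the two sequences after the first $t$ steps. These steps consult only sets $\rho_i\cup\chi_j$ with $i\le I$ and $j\le J$. If $IJ\le N$, the actual rehearsal therefore completes them. Hence

$$\Pr[\,|A||B|\ge\lambda\,]\le\Pr[Z_L\ge\lambda]+\Pr[IJ>N].$$

Given the pivots, $I$ and $J$ are independent, with means $\mu=\sum_{k<t}N/|A_k|$ and $\nu=\sum_{k<t}N/|B_k|$. Since $|A_j||B_k|\ge Z_{\max(j,k)}$,

$$\mu\nu\le2LN^2\sum_{k<t}1/Z_k .$$

By (2) and Markov's inequality, each step more than halves $Z_k$ with conditional probability at least $1/2$. So the number of $k$ with $Z_k\in[2^i\lambda,2^{i+1}\lambda)$ is stochastically dominated by a geometric variable of mean 2, whose $L^2$ norm is below 3. Summing over $i\ge0$ shows that $\sum_{k<t}1/Z_k$ has $L^2$ norm at most $6/\lambda$. By (1) with $q=2$,

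$$\mathbb E(IJ)^2\le4\,\mathbb E(\mu\nu)^2\le(24LN^2/\lambda)^2 .$$

Thus $\Pr[IJ>N]\le\min\{1,(24LN/\lambda)^2\}$. Integrating over $\lambda$ gives $\mathbb E|A||B|\le N+48LN$. ∎

We now combine the two lemmas. A candidate that is live after the second round passes every pivot, so it lies in $U\cap(A\cup B)$. The conflicting live pairs that involve the label $y_0$ therefore number at most $|A||B|$, which Lemma 3 bounds.

For the remaining pairs, condition on $U\ne\varnothing$, fix a largest label class, and write $\beta=\beta(U)$. If $y_0$ is the label of that class, there are at most $\beta^2$ such pairs. In any case there are at most $|U|\beta$.

Step 3 selects a member outside that class with probability at most $\beta/|U|$. It finds no member with probability $(1-|U|/N)^h\le N/(h|U|)$. So the conditional expected number of remaining pairs is at most $2\beta^2+\beta N/h$. By Lemma 2, this has mean $O(NL)$, which proves (a). ∎

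**Remark: the role of randomness.** The cost bound holds for every input chosen independently of the samples. An attacker who learns the samples may slow the defense down, but cannot change its answer on a certified image.

### 3.4 Deterministic Defenses for Any Fixed Number of Rounds

The constants $c_r$ come from two identities, both verified by differentiation. For $k\ge1$ and $p,b>0$,

$$\max_{s\ge0}\,e^{-ps}s^{1/k}=(ekp)^{-1/k}, \tag{3}$$

$$\min_{D>0}\Big[D+c_k\Big(\frac b{ekD}\Big)^{1/k}\Big]=c_{k+1}\,b^{1/(k+1)}. \tag{4}$$

The minimum in (4) is attained at $D_k(b)=\big(b/(e^kk!)\big)^{1/(k+1)}$. Throughout this subsection, $\varepsilon\in(0,1)$ is fixed and $N$ is large.

**Choosing a batch.** We need batches that cannot leave two large groups of candidates untested against each other.

**Lemma 4.** *Let $|A|,|B|\le N$ and $p\in(0,1]$. Let $\varphi:A\times B\to\Gamma$ be a map in which each value arises from at most $\kappa$ first arguments and at most $\kappa$ second arguments. Put $t=\lceil3\kappa^2(\ln N)/p\rceil$.*

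*There is a set $E\subseteq\Gamma$ with $|E|\le(1+\varepsilon)p|\Gamma|$ such that all nonempty $A'\subseteq A$ and $B'\subseteq B$ with $\varphi(A'\times B')\cap E=\varnothing$ satisfy:*

*(i) $\min(|A'|,|B'|)<t$;*

*(ii) $|A'|\le(1+\varepsilon)\sum_{u\in A}e^{-p|\varphi(u,B')|}+O(|B'|\log N)$.*

*Proof.* Put each element of $\Gamma$ into $E$ independently with probability $p$. By Markov's inequality, the size bound holds with probability at least $\varepsilon/(1+\varepsilon)$.

Two sets of size $t$ produce at least $t^2/\kappa^2$ values, so they miss $E$ with probability at most $N^{-3t}$. There are at most $N^{2t}$ such pairs of sets. Hence (i) fails with probability at most $1/N$.

For (ii), fix $B'$ of size $s$. Let $Y$ count the $u\in A$ with $\varphi(u,B')\cap E=\varnothing$. Let $\mu$ be the sum in (ii), so that $\mathbb EY\le\mu$.

Finner's inequality [3] states that $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^\kappa)^{1/\kappa}$ whenever the $f_u$ are nonnegative functions of independent variables and each variable enters at most $\kappa$ of them. It gives $\mathbb E(1+\varepsilon)^{Y/\kappa}\le e^{\varepsilon\mu/\kappa}$. Since $(1+\varepsilon)\ln(1+\varepsilon)\ge\varepsilon$, Markov's inequality yields

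$$\Pr\Big[Y\ge(1+\varepsilon)\mu+\frac{2\kappa s\ln N}{\ln(1+\varepsilon)}\Big]\le N^{-2s}.$$

A union bound over $B'$ shows that (ii) fails with probability at most $2/N$. For large $N$, some $E$ therefore has all three properties. ∎

**Settling a duel.** A *duel* is a pair of sets of live candidates with no label in common. It is *settled* when one side is entirely refuted.

**Lemma 5.** *For fixed $k\ge1$, a duel with sides of sizes $a$ and $b$ can be settled deterministically in $k$ rounds with at most*

$$(1+O(\varepsilon))\,c_k\,a\,b^{1/k}+\tilde O(b^{1+1/k})$$

*evaluations. The constant in $O(\varepsilon)$ depends only on $k$.*

*Proof.* For $k=1$, evaluate all $ab$ unions. Assume the statement for $k$, and suppose that $k+1$ rounds are available and $a,b\ge1$.

Put $D=D_k(b)$ and $p=D/b\le1$. Apply Lemma 4 to the two sides with $\varphi(u,v)=(u,v)$, and evaluate $u\cup v$ for all $(u,v)\in E$. This takes at most $(1+\varepsilon)aD$ evaluations. Here $t=\tilde O(b^{k/(k+1)})$, so $t^{1+1/k}=\tilde O(b)$.

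Let $a'$ and $s$ be the numbers of survivors on the two sides. We may assume that both are positive. No pair of survivors lies in $E$.

If $s<t$, then (ii) gives $a'\le(1+\varepsilon)ae^{-ps}+\tilde O(t)$. By induction and (3), the remaining rounds cost at most $(1+O(\varepsilon))c_ka(ekp)^{-1/k}+\tilde O(b)$. Adding the first round and using (4) gives the required bound.

If $s\ge t$, then (i) gives $a'<t$. Apply the induction hypothesis with the sides exchanged. The remaining cost is $O(bt^{1/k})+\tilde O(t^{1+1/k})=\tilde O(b^{1+1/(k+1)})$, which again suffices. ∎

*Proof of Theorem 1(b).* Put $k=r-1$, $D=D_k(N/\kappa)$, and $p=\kappa D/N$. Apply Lemma 4 with $A=B=V$, $\Gamma=\Omega$, and $\varphi(u,v)=u\cup v$. Then $t^{1/k}=\tilde O(N^{1/r})$ and $t^{1+1/k}=\tilde O(N)$.

The first round evaluates $V\cup E$. Since $|\Omega|=(1+o(1))N^2/\kappa$, it costs $(1+O(\varepsilon))ND$.

Let $G$ be a largest label class of live candidates. Let $H$ contain the other live candidates, and put $s=|H|$. If $s=0$ we stop. Otherwise we claim that $s<3t$. Note that (i) applies to any two groups of live candidates with no common label. If $|G|\ge t$, it gives $s<t$. If $|G|<t$ and at least $3t$ candidates were live, the classes could be split into two groups of size at least $t$, contradicting (i).

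Each member of $H$ intersects at most $K^2N/n$ candidates. So all but $K^2N/\sqrt n$ candidates $u$ are disjoint from at least $(1-n^{-1/2})s$ members of $H$. Those members have distinct unions with $u$. By (ii),

$$|G|\le(1+\varepsilon)Ne^{-(1-n^{-1/2})ps}+O(N/\sqrt n)+\tilde O(t).$$

By Lemma 5 and (3), the duel $(G,H)$ can be settled in the remaining $k$ rounds at cost

$$(1+O(\varepsilon))\,c_kN(ekp)^{-1/k}+\tilde O\big(N^{1+1/r}/\sqrt n+N\big).$$

To remove conflicts inside $H$, number its labels using $\lceil\log_2N\rceil$ bits. Each bit splits $H$ into a duel, and every conflicting pair is separated by some bit. We run these duels in the same $k$ rounds, each using only its own results. Together they cost $\tilde O(t^{1+1/k})=\tilde O(N)$.

The stopping rule now applies. By (4), the total cost is $(1+O(\varepsilon)+o(1))Q_r$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

## 4 Evaluation: Matching Lower Bounds

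Our evaluation is analytical. We compare Theorem 1 with every sound defense, including those that evaluate images other than masked copies of the input.

### 4.1 Setup

**Definition 3 (private pixels).** A mask set has *private pixels* if each mask hides some pixel that lies in a patch region and is hidden by no other mask.

One example is the $6\times6$ mask set that [2] generates for a $23\times23$ patch on a $224\times224$ image. Its masks have width 56 and offsets $0,34,68,102,136,168$ on each axis.

**Theorem 2.** *Suppose that the mask set has private pixels.*

*(a) Every sound defense has cost at least $\binom{n-K}K=(1-o(1))N$. Every sound two-round defense, even a randomized one, has cost at least $(1-o(1))Q_2$.*

*(b) For fixed $r\ge2$, every sound deterministic $r$-round defense has cost at least $(1-o(1))Q_r$.*

*(c) Every sound deterministic defense has cost at least $(1+1/\kappa-o(1))N$. For $K=1$ and $n\ge3$, its cost is at least $\lfloor3n/2\rfloor-1$.*

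*These bounds hold even if cost is measured only on attacked versions of certified images.*

We first reduce to a finite problem. A *table* is a map $T:\Omega\to\{\text{red},\text{blue}\}\subseteq\mathcal Y$. A candidate is a *center* of $T$ if all its supersets in $\Omega$ have the same color.

**Lemma 6.** *A sound defense yields an algorithm that reads table entries and, on every table with a center, returns that center's color with probability one. It uses no more rounds and has no greater cost.*

*Proof.* Let $\mathbf z$ be the all-ones image. Private pixels make the images $\mathbf z_S$ distinct. Define $\mathbb F(\mathbf z_S)=T(S)$ for $S\in\Omega$, and let $\mathbb F$ be red elsewhere. Run the defense on $\mathbf z$. Each evaluation requires at most one table entry.

Suppose that $v$ is a center of color $y$. A run involves only countably many pixel values, so some $\gamma\in(0,1)$ almost surely appears in no evaluated image. Obtain $\mathbf x$ from $\mathbf z$ by setting one private pixel of each mask in $v$ to $\gamma$. Then $\mathbf z\in\mathcal A_K(\mathbf x)$.

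If $S\supseteq v$, then $\mathbf x_S=\mathbf z_S$, which has label $y$. Otherwise $\mathbf x_S$ contains the value $\gamma$, and we redefine $\mathbb F(\mathbf x_S)=y$. Now $(\mathbf x,y)$ is certified, and the run is almost surely unchanged. Soundness forces the output $y$. ∎

There are finitely many tables. So for almost every fixing of its random choices, the algorithm is a deterministic algorithm that is correct on all tables with a center.

Call a candidate *red-viable* if none of its supersets has been read as blue, and define *blue-viable* symmetrically. A viable candidate is a center of that color in some completion of the entries read. The algorithm therefore cannot stop while both colors have a viable candidate.

**Lemma 7.** *Suppose that, before the last round, $u$ is red-viable, $v$ is blue-viable, and $u\cap v=\varnothing$. Then the last round reads $u\cup v$.*

*Proof.* The set $u\cup v$ is still unread, and it is the only member of $\Omega$ containing both candidates. Color the other supersets of $u$ red and the other supersets of $v$ blue. The two choices for $T(u\cup v)$ then give centers of opposite colors. ∎

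In particular, a sound one-round defense must evaluate all $\binom n{2K}$ sets of size $2K$.

**A random split.** Both proofs below use a uniformly random $X\subseteq[n]$ of size $\lfloor n/\ln n\rfloor$. Let $A_0$ contain the candidates disjoint from $X$, and let $B_0$ contain those inside $X$. Their sizes are

$$a_0=(1-o(1))N,\qquad b_0=\Theta(N/\ln^Kn).$$

A set in $\Omega$ that contains some $u\in A_0$ and some $v\in B_0$ equals $u\cup v$ and determines both. When such a set is read, we say that the pair $(u,v)$ is read.

Each set in $\Omega$ contains at most $\kappa$ candidates, and each candidate lies inside $X$ with probability $b_0/N$. So for any fixed first round of $q$ entries,

$$\mathbb E_X[\text{number of pairs read}]\le q\kappa b_0/N. \tag{5}$$

### 4.2 Two Rounds Do Not Suffice

*Proof of Theorem 2(a).* Fix a candidate $v$, and let $T_v$ be the table that is blue exactly on the supersets of $v$. For any $u$ disjoint from $v$, recoloring $u\cup v$ makes $u$ a red center. So all $\binom{n-K}K$ such entries must be read on $T_v$.

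For two rounds, put $p=\sqrt{e/(\kappa N)}$ and $p'=pN/b_0=o(1)$. Draw $X$, and *keep* each member of $B_0$ independently with probability $p'$. Color a set blue exactly when it contains a kept candidate. This table always has a center.

Fix the algorithm's random choices, and let its first round have $q$ entries. We may assume $q\le Q_2$. For $u\in A_0$, let $d_u$ be the number of pairs $(u,v)$ read in that round.

For each of the other $b_0-d_u$ members $v$ of $B_0$, the probability that $v$ is kept and $u$ stays red-viable is $p'(1-p')^{d_u}$. In that event, Lemma 7 forces the second round to read $u\cup v$.

The function $d\mapsto(b_0-d)(1-p')^d$ is convex and decreasing on $[0,b_0]$. By (5), the mean of $d_u$ over $X$ and $u$ is at most $\bar d=q\kappa b_0/(Na_0)$. Here $\bar d=o(b_0)$ and $p'\bar d=O(1)$. By Jensen's inequality, the expected number of reads is at least

$$q+a_0p'(b_0-\bar d)(1-p')^{\bar d}\ \ge\ (1-o(1))\big(q+N^2p\,e^{-pq\kappa/N}\big).$$

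Using $e^{-x}\ge(2-x)/e$ and $p^2\kappa N=e$, the last bracket is at least $2N^2p/e=Q_2$. The error term is uniform in $q\le Q_2$. Averaging over the algorithm's choices therefore shows that some fixed table has expected cost at least $(1-o(1))Q_2$. ∎

### 4.3 The Deterministic Constants Are Optimal

Call $(A,B)$ a *position* if $A\subseteq A_0$ is a nonempty set of red-viable candidates and $B\subseteq B_0$ is a nonempty set of blue-viable candidates. Write $a=|A|$ and $b=|B|$.

**Lemma 8.** *Fix $k\ge1$. Suppose that a round reads at most $Da$ pairs of a position, where $D\to\infty$ and $b/D\to\infty$. The round can be answered so as to leave a position with sizes at least $(e^{-1/k}-o(1))a$ and $(1-o(1))\,b/(kD)$.*

*Proof.* Keep each member of $B$ independently with probability $p=1/(kD)$. Answer a new entry blue exactly when it contains a kept member.

Kept members stay blue-viable. By Chebyshev's inequality, there are at least $(1-o(1))pb$ of them with probability $1-o(1)$.

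A member of $A$ that lies in $d$ read pairs of the position stays red-viable with probability $(1-p)^d$. By convexity, the expected number that do so is at least $a(1-p)^D=(e^{-1/k}-o(1))a$. This number never exceeds $a$, so conditioning on the previous event lowers its mean by only $o(a)$. Some outcome therefore meets both bounds. ∎

*Proof of Theorem 2(b).* We first show that, from any position with $k$ rounds remaining, an adversary can force $(c_k-o(1))ab^{1/k}$ further reads. The error term tends to zero as $b\to\infty$, uniformly in $a$. The case $k=1$ is Lemma 7.

Suppose that $k+1$ rounds remain and the next one reads $da$ pairs of the position. If $d\ge c_{k+1}b^{1/(k+1)}$, we are done. Otherwise apply Lemma 8 with $D=d+\ln b$. By induction and (4), the number of reads is at least

$$a(D-\ln b)+(1-o(1))\,c_k\,a\Big(\frac b{ekD}\Big)^{1/k}\ge(c_{k+1}-o(1))\,a\,b^{1/(k+1)}.$$

Now let $r=k+1$, and let the algorithm's first round have $q$ entries. We may assume $q\le Q_r$. By (5), we can fix $X$ so that at most $q\kappa b_0/N$ pairs are read. Put

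$$D_0=q/N+N^{1/(2r)},\qquad D=\kappa D_0b_0/a_0 .$$

Then at most $Da_0$ pairs are read, $D\to\infty$, and $b_0/D=a_0/(\kappa D_0)\to\infty$. Apply Lemma 8 to $(A_0,B_0)$, followed by the bound just proved. The total number of reads is at least

$$N\big(D_0-N^{1/(2r)}\big)+(1-o(1))\,c_kN\Big(\frac{N/\kappa}{ekD_0}\Big)^{1/k},$$

which is at least $(1-o(1))Q_r$ by (4). The adversary can keep a candidate viable throughout, so its answers extend to a table with a center. ∎

Part (c) is proved in Appendix A.

## 5 Discussion

### 5.1 PatchSieve and PatchCleanser

The certificate is unchanged, so every certified accuracy reported in [2] also holds for our defenses with the same model and masks. The gain is in the cost of the guarantee. For $K$ patches, double-masking makes order $n^{2K}$ evaluations in the worst case. Theorem 1 reduces this to order $n^{3K/2}$ in the same two rounds, and to $O(n^K\log n)$ in three.

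For one patch and the default $n=36$, the defense of Appendix A makes at most 53 evaluations, against 71 for the challenger algorithm. On an unattacked certified image it makes 18, against 36 for both algorithms of [2].

### 5.2 Limitations and Future Work

**Small mask sets.** Theorem 1(a) and (b) are asymptotic, and we claim no speedup from them at $n=36$. The batches in (b) come from an existence proof. We report no experiments.

**Uncertified images.** Our defenses may disagree with double-masking on uncertified images, so their clean accuracy would need to be measured.

**Remaining gaps.** The three-round bound is within a factor $O(\log N)$ of optimal, and we do not determine its exact order. Theorem 2 does not cover mask sets that overlap too heavily to have private pixels.

## 6 Related Work

### 6.1 Adversarial Patch Defenses

The covering masks, the certificate, and the challenge step are due to Xiang et al. [2], and Lemma 1 abstracts their argument. PatchCURE [4] applies double-masking to intermediate features, which makes each evaluation cheaper. PatchDEMUX [5] extends it to multi-label classification. MRCert [6] uses combinations of up to four masks to certify inputs that may already be patched. None of these works gives a better worst-case count of evaluations under two-mask correctness.

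CertMask [7] proposes one round of redundantly overlapping masks with a counting rule. Its lower bounds concern geometric coverage, and its guarantee is not stated under two-mask correctness. Covering designs, which we use in Appendix A, appear earlier in the verification of few-pixel robustness [8].

### 6.2 Searching in Rounds

The study of comparison algorithms in rounds goes back to Valiant [9]. We borrow the use of expanding graphs as batches from that literature [10, 11], and the selection of pivots from a sample from Reischuk [12]. Those algorithms rely on a total order, which masked predictions lack. Moreover, candidates with the same label need not eliminate each other.

Random elimination of rows and columns is used to find strict saddlepoints by Maiti et al. [13] and Dallant et al. [14]. Rehearsal II is a process of this kind. Their algorithms adapt over at least logarithmically many stages, whereas ours carries out all its stages on one non-adaptive sample.

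## 7 Conclusion

The guarantee of PatchCleanser can be obtained with $O(N\log N)$ expected evaluations in three rounds, with no added assumption and no probability of error. For masks with private pixels, three rounds are necessary for near-linear cost. For the same masks, our deterministic defenses have the optimal leading constant at every fixed number of rounds.

## Appendix A. Paired Masking: The Optimal Cost with Unrestricted Rounds

Let $\tau$ be the least number of $2K$-subsets of $[n]$ such that every candidate lies in one of them. Counting gives $\tau\ge N/\kappa$, and Rödl's theorem [15] states that $\tau=(1+o(1))N/\kappa$ for fixed $K$. For $K=1$ we have $\tau=\lceil n/2\rceil$, and the construction resembles the pairing step for finding a minimum and a maximum together [16].

*Proof of Theorem 1(c).* Evaluate such a family of $\tau$ sets, so that every candidate is seen. Then, while two live candidates have different labels, evaluate their union. Each such challenge refutes a candidate, so there are at most $N-1$ of them. Lemma 1 gives soundness. The cost $\tau+N-1$ proves the asymptotic claim, and also the exact claim for $K=1$ and even $n$.

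For $K=1$ and odd $n$, first run this procedure on $n-1$ masks. It uses $(n-1)/2$ pairs and some number $j\le n-2$ of challenges. Next evaluate the last mask together with a live mask, or alone if none is live.

If this refutes nothing, the stopping rule applies. Otherwise at most $n-1-j$ candidates are live, and at most $n-2-j$ further challenges suffice. In both cases the total is at most $(n-1)/2+n-1=\lfloor3n/2\rfloor-1$. ∎

*Proof of Theorem 2(c).* Process the reads one at a time. Answer red until reaching the read that would leave no candidate unseen. Such a read must occur, because an unseen candidate is viable for both colors.

Let $v$ be a candidate first seen at that read. At least $\tau-1$ reads came earlier, and none of them contains $v$. Answer this read and all later ones according to the table $T_v$ of Section 4.2. The algorithm must read $\binom{n-K}K$ supersets of $v$, so its cost is at least

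$$\tau-1+\binom{n-K}K .$$

This proves the asymptotic claim, and also the exact claim for $K=1$ and odd $n$.

For $K=1$ and even $n\ge4$, the same argument gives $3n/2-1$ if at least $n/2$ reads came earlier. Otherwise the first $n/2$ reads form a perfect matching. Answer the last of them blue, which leaves $n-2$ red-viable and two blue-viable candidates.

As long as at least three candidates are viable, each further read can be answered so that at most one loses viability and both colors remain. So both colors still have a viable candidate after $n-2$ further reads, and one more read is needed. The total is at least $n/2+n-1$. ∎
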